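\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbS}{\mathbf{b}^{\mathrm{safe}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vmix}{V^{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Price-Scaling Proof of the Regret Bound for\\ Joint Online Configuration Selection and Admission Control}
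\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online configuration selection with admission control. Shen, Xu, Glynn, Ye and Jaillet proved that their SP-UCB--OLP algorithm has regret $\tilde O(\sqrt{KT})$ against the switching-aware fluid oracle, with $K$ configurations and $T$ periods. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions.

The proof rests on \textbf{scaling the bid price}. Scaling it up writes the surplus as an average of threshold rewards, so one elementary concentration bound serves the whole analysis. Scaling it down turns the empirical dual value into a reward guarantee. The argument needs no strong duality, KKT conditions, tie weights, covering net, pseudo-dimension theorem, or bound on the prices.
\end{abstract}

\section{Introduction}

A system with limited resources may control both which requests reach it and which of them it serves. In the model of \citet{shen2026}, motivated by LLM serving and revenue management, each period begins with the choice of one of $K$ configurations. A request is then drawn from that configuration's unknown distribution. Its reward $r$ and resource vector $\ba$ are shown, and it is accepted or rejected.

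Their SP-UCB--OLP algorithm takes both decisions from an optimistic empirical max-min problem. The maximizer is a mixture of configurations. The minimizer is a price $\bp$, and requests with $r>\ip{\bp}{\ba}$ are admitted. Their main theorem (Theorem~9) bounds the regret by $\tilde O(\sqrt{KT})$.

The difficulty is that the algorithm optimizes the \emph{surplus} $(r-\ip{\bp}{\ba})_+$, whereas its regret depends on the \emph{reward and consumption} of the threshold rule. Moreover, the chosen price may lie on a kink of the empirical surplus. The original proof connects these quantities through duality and subdifferential calculus (its Appendix~C), followed by nineteen auxiliary statements (its Appendices~D and~E). We connect them by evaluating the threshold rule at other prices, which leaves three short lemmas and a summation.

\paragraph{Main Contributions.}
\begin{enumerate}[leftmargin=*]
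\item \textbf{One concentration bound.} The original proof treats surplus by a covering net of a price box, and strict and weak threshold consumption by a cited pseudo-dimension theorem. We observe that the surplus at $\bp$ is the average threshold reward at the prices $\bp/s$, $0<s<1$ (Lemma~\ref{lem:optimism}). Only strict threshold rules then need to be estimated, and we prove that estimate from scratch (Lemma~\ref{lem:conc}).

\item \textbf{Reward without complementary slackness.} The original proof builds tie-weighted subgradients satisfying the KKT conditions, then converts consumption errors into reward errors using bounded prices. We show by combining two inequalities that every discount $s\bp$ of a minimizing price earns at least the dual value on the sample (Lemma~\ref{lem:round}). The limit $s\uparrow1$ is taken under the true distribution, so empirical ties require no treatment.

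\item \textbf{The full theorem with explicit constants.} Theorem~\ref{thm:main} holds for every $\alpha\ge1$ and every choice of max-min solution. It is proved directly against the primal definition of the oracle. The extra factor $d$ that multiplies the confidence sum in the original proof also disappears.
\end{enumerate}

\section{Related Work}

\paragraph{Bandits with knapsacks (BwK).}
BwK was introduced by \citet{bks2018}. The plan of proving optimism, bounding each round's error by a confidence radius, and summing the radii is the standard UCB analysis, carried out for BwK by \citet{ad2014}. Stopping the analysis when a resource runs out is also standard \citep{bks2018,liye2022}.

\paragraph{Online linear programming (OLP) and learned prices.}
\citet{dh2009} and \citet{awy2014} learn threshold prices from a sample and take a union bound over prices. Our count of threshold rules by a hyperplane arrangement is the one used by \citet{awy2014}, who handle ties through general position and complementary slackness. \citet{hsu2016} prove uniform convergence of demand and welfare over prices in a market model.

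\paragraph{Uniform convergence.}
Lemma~\ref{lem:conc} is classical in method. It combines the symmetrization of \citet{vc1971} with the exponential-moment bound for a finite class \citep{massart2000}. Our surplus identity is a form of the layer-cake formula. Avoiding kinks through nearby prices is close in spirit to \citet{ruan2024}, who shows that uniform convergence of one subgradient selection controls the whole subdifferential.

\paragraph{Our positioning.}
The model, oracle, algorithm and theorem are due to \citet{shen2026}, whose proof is the only earlier one we know. We keep their UCB outline, their summation of radii and their estimate of the depletion time, in which a second moment replaces their maximal inequality. Our contribution is the price-scaling argument that replaces the primal--dual part of their analysis and one of its two concentration arguments. No result from the papers above is used without proof.

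\section{Model}

\paragraph{Two-layer decision model.}
There are $T$ periods, $d$ resources and a set $\Theta=\{1,\dots,K\}$ of configurations. In period $t$ a policy picks $\theta_t\in\Theta$, sees a request $\bz_t=(r_t,\ba_t)$, and picks $x_t\in\{0,1\}$. It must keep $\sum_t\ba_tx_t\le\mathbf B$ almost surely, and it earns $R_T=\sum_t r_tx_t$. Vector inequalities are componentwise.

\subsection{Assumptions}
The assumptions are those of \citet{shen2026}.

\begin{assumption}[Stationarity and Independence]\label{as:iid}
Given the past and $\theta_t=\theta$, the request $\bz_t$ has a fixed law $\cD_\theta$. We write $\E_\theta$ for expectation under this law.
\end{assumption}

\begin{assumption}[Boundedness]
Each $\cD_\theta$ is supported in $[0,R_{\max}]\times[0,A_{\max}]^d$, where $R_{\max},A_{\max}>0$.
\end{assumption}

\begin{assumption}[Budget Scaling]
$\mathbf B=T\bb$ for a fixed $\bb$ with $b_{\min}:=\min_i b_i>0$.
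\end{assumption}

\begin{assumption}[Continuous Valuation]\label{as:cont}
Under each $\cD_\theta$, the law of $r$ given $\ba$ has no atoms. Hence, for each fixed $\bp$, the tie $r=\ip{\bp}{\ba}$ has probability zero.
\end{assumption}

\section{Switching-Aware Fluid Oracle}

The oracle chooses a mixture $\bw$ in the probability simplex $\Delta_K$ and measurable acceptance rules $x_\theta(r,\ba)\in[0,1]$. It has to respect the budget only in expectation:
\begin{equation}\label{eq:oracle}
\Vmix(\bb):=\sup_{\bw,\{x_\theta\}}\Big\{\sum_\theta w_\theta\E_\theta[r\,x_\theta]\;\Big|\;\sum_\theta w_\theta\E_\theta[\ba\,x_\theta]\le\bb\Big\}\in[0,R_{\max}].
\end{equation}
The regret of a policy is $\mathrm{Reg}^{\mathrm{mix}}(T):=T\,\Vmix(\bb)-\E[R_T]$.

\section{Algorithm: SP-UCB--OLP}

\subsection{Confidence Radii and Optimistic Saddle Point Problem}

Let $N_\theta(t)$ count the requests seen from $\theta$ before period $t$, whether accepted or not. Let $\hE_{\theta,n}$ denote the average over the first $n$ requests from $\theta$. With $\delta=T^{-2}$ and $P_{\max}=2R_{\max}/b_{\min}$, the radius of \citet{shen2026} is
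\[
\beta_\theta(t):=\alpha c_gR_{\max}\sqrt{\frac{\Lambda}{N_\theta(t)}},\qquad
\Lambda:=d\log(\kappa T)+\log\frac{KT}{\delta},\qquad
\kappa:=\frac{c_0dP_{\max}A_{\max}}{R_{\max}}.
\]
Its definition presupposes $\Lambda\ge0$. Their statement leaves the absolute constants $c_g,c_0$ unspecified, and the calculation in their Appendix~D gives $c_g=\sqrt2$, $c_0=4$. We allow any fixed $c_g\ge\sqrt2$ and $c_0>0$. Remark~\ref{rem:constants} covers any other valid choice.

Put $\varepsilon=\sqrt{\log T/T}<1$ and $\bbS=(1-\varepsilon)\bb$, and define
\[
L_t(\bw,\bp):=\ip{\bp}{\bbS}+\sum_\theta w_\theta\Big(\hE_{\theta,N_\theta(t)}\big[(r-\ip{\bp}{\ba})_+\big]+\beta_\theta(t)\Big).
\]
The algorithm selects, by any measurable rule based on the past,
\begin{equation}\label{eq:saddle}
\bw_t\in\operatorname*{arg\,max}_{\bw\in\Delta_K}\ \min_{\bp\ge0}L_t(\bw,\bp),
\qquad
\bp_t\in\operatorname*{arg\,min}_{\bp\ge0}L_t(\bw_t,\bp).
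\end{equation}
In particular, any saddle point of $L_t$ is allowed.

\subsection{Algorithm Details}

In each period $t\le K$, the algorithm observes one request from configuration $t$ and rejects it. In each period $t>K$, it solves \eqref{eq:saddle}, draws $\theta_t\sim\bw_t$ and observes $\bz_t$. It accepts exactly when $r_t>\ip{\bp_t}{\ba_t}$ and $\ba_t$ fits in the remaining budget.

\subsection{Theoretical Results}

\begin{theorem}[Main Theorem; Theorem~9 of \citealp{shen2026}]\label{thm:main}
Under Assumptions~\ref{as:iid}--\ref{as:cont}, SP-UCB--OLP with any $\alpha\ge1$ satisfies
\[
\mathrm{Reg}^{\mathrm{mix}}(T)\le C_1\,\alpha\sqrt{KT\cdot d\log T}+C_2\sqrt{T\log T}+KR_{\max},
\]
where $C_1$ and $C_2$ depend only on $(d,R_{\max},A_{\max},\bb)$.
\end{theorem}

\begin{proof}[Proof sketch]
With high probability, the reward and consumption of every threshold rule are estimated accurately. Averaging over inflated prices gives optimism. Comparing $\bp_t$ with nearby prices then shows that, up to the confidence radius, each round earns $(1-\varepsilon)\Vmix(\bb)$ and consumes at most $\bb$ in expectation. We sum until the budget first blocks a request. The complete proof is in Appendices~\ref{app:notation}--\ref{app:regret}.
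\end{proof}

\section{Conclusion}

The regret bound for SP-UCB--OLP follows from uniform estimation of threshold rules and two elementary facts about scaling a price. The dual characterization of the oracle motivates the algorithm, but the regret analysis does not need it.

\paragraph{Limitations and future work.}
We do not improve the rate in $K$ or $T$. The surplus identity uses the nonnegativity of rewards and consumption, so models in which requests replenish resources would need a further argument.

\begin{thebibliography}{10}
\small

\bibitem[Agrawal and Devanur(2014)]{ad2014}
S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. In \emph{ACM EC}, 2014. arXiv:1402.5758.

\bibitem[Agrawal et~al.(2014)]{awy2014}
S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 62(4):876--890, 2014.

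\bibitem[Badanidiyuru et~al.(2018)]{bks2018}
A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{Journal of the ACM}, 65(3):13:1--13:55, 2018.

\bibitem[Devanur and Hayes(2009)]{dh2009}
N.~R. Devanur and T.~P. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. In \emph{ACM EC}, 2009.

\bibitem[Hsu et~al.(2016)]{hsu2016}
J.~Hsu, J.~Morgenstern, R.~Rogers, A.~Roth, and R.~Vohra. Do prices coordinate markets? In \emph{ACM STOC}, 2016. arXiv:1511.00925.

\bibitem[Li and Ye(2022)]{liye2022}
X.~Li and Y.~Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 70(5), 2022. arXiv:1909.05499.

\bibitem[Massart(2000)]{massart2000}
P.~Massart. Some applications of concentration inequalities to statistics. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 9(2):245--303, 2000.

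\bibitem[Ruan(2024)]{ruan2024}
F.~Ruan. On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289, 2024.

\bibitem[Shen et~al.(2026)]{shen2026}
O.~Shen, H.~Xu, P.~Glynn, Y.~Ye, and P.~Jaillet. A two-layer framework for joint online configuration selection and admission control. arXiv:2602.07663, 2026.

\bibitem[Vapnik and Chervonenkis(1971)]{vc1971}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\end{thebibliography}

\appendix

\bigskip
\noindent\textbf{Roadmap.} Appendix~\ref{app:notation} fixes units and notation, Appendix~\ref{app:conc} proves the concentration bound, and Appendix~\ref{app:regret} proves Theorem~\ref{thm:main}. Appendix~\ref{app:variants}, which the proof does not use, covers minor variants of the algorithm.

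\section{Notation}\label{app:notation}

If $T\le K$, the regret is at most $KR_{\max}$, so assume $T>K$. Divide rewards by $R_{\max}$, divide consumption and budgets by $A_{\max}$, and multiply prices by $A_{\max}/R_{\max}$. This leaves $\kappa=2c_0dA_{\max}/b_{\min}$ and all decisions unchanged. We may therefore take $R_{\max}=A_{\max}=1$.

Write $V=\Vmix(\bb)\in[0,1]$. For a request $\bz=(r,\ba)\in[0,1]^{d+1}$ and a price $\bp\ge0$, the threshold decision is
\[
\chi_\bp=\chi_\bp(\bz):=\mathbf 1\{r>\ip{\bp}{\ba}\}.
\]
The vector $\bz\chi_\bp$ lists the reward and consumption of that decision.

We draw an i.i.d.\ sequence from each $\cD_\theta$ in advance and reveal its $n$th term when $\theta$ is selected for the $n$th time. This preserves the law of the process and defines $\hE_{\theta,n}$ for every $n$.

\section{Uniform Concentration}\label{app:conc}

\begin{lemma}[Concentration for Threshold Rules]\label{lem:conc}
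For each $\theta$, $n\ge1$ and $u\ge0$,
\[
\Pr\Big(\sup_{\bp\ge0}\big\|\hE_{\theta,n}[\bz\chi_\bp]-\E_\theta[\bz\chi_\bp]\big\|_\infty>u\Big)\le2(d+1)(2n+1)^de^{-nu^2/2}.
\]
\end{lemma}

\begin{proof}
Since $\chi_\bq\to\chi_\bp$ pointwise as $\bq\downarrow\bp$, suprema may be taken over rational prices and are measurable.

\textbf{Step 1 (Counting).}
Any $m$ hyperplanes cut $\R^d$ into at most $(m+1)^d$ open cells. Indeed, by induction on $m$ and $d$, the last hyperplane is cut into at most $m^{d-1}$ pieces, each piece adds one cell, and $m^d+m^{d-1}\le(m+1)^d$.

Given $m$ requests, take the hyperplanes $\{\bp:\ip{\bp}{\ba}=r\}$ of those with $\ba\ne0$. The decisions are constant on each cell. Slightly raising all coordinates of a price moves it into a cell without changing any decision. So prices induce at most $(m+1)^d$ decision vectors on the $m$ requests.

\textbf{Step 2 (Symmetrization).}
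Let $y$ be one of $\pm r,\pm a_1,\dots,\pm a_d$, and put $f_\bp=y\chi_\bp$. Denote the $n$ samples by $Z_j$, and set $D=\sup_\bp\sum_{j}(f_\bp(Z_j)-\E_\theta f_\bp)$. Take independent copies $Z_j'$ and independent uniform signs $\sigma_j$. Jensen's inequality and the symmetry of each pair $(Z_j,Z_j')$ give
\[
\E e^{uD}\le\E\sup_\bp\exp\Big(u\sum_{j=1}^n\sigma_j\big(f_\bp(Z_j)-f_\bp(Z_j')\big)\Big).
\]
Condition on the $2n$ requests. By Step~1, the supremum is at most a sum of $(2n+1)^d$ terms. The differences lie in $[-1,1]$, so each term has mean at most $(\cosh u)^n\le e^{nu^2/2}$. Markov's inequality gives $\Pr(D>nu)\le(2n+1)^de^{-nu^2/2}$. Sum over the $2(d+1)$ choices of $y$.
\end{proof}

\paragraph{Good event.}
Let $\cE$ be the event that
\begin{equation}\label{eq:good}
\big\|\hE_{\theta,N_\theta(t)}[\bz\chi_\bp]-\E_\theta[\bz\chi_\bp]\big\|_\infty\le\beta_\theta(t)
\qquad\text{for all }\theta,\ K<t\le T,\ \bp\ge0.
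\end{equation}
Apply Lemma~\ref{lem:conc} with $u=\sqrt{2\Lambda/n}$ to every $\theta$ and every $n\le T-1$. Since $\alpha c_g\ge\sqrt2$ and $e^\Lambda=(\kappa T)^dKT^3$,
\begin{equation}\label{eq:bad}
\Pr(\cE^c)\le KT\cdot2(d+1)(2T)^de^{-\Lambda}=C_0T^{-2},\qquad C_0:=2(d+1)(2/\kappa)^d.
\end{equation}

\section{Regret Proof for Theorem~\ref{thm:main}}\label{app:regret}

\subsection{Step 1: Optimism}

\begin{lemma}[Optimism from Inflated Prices]\label{lem:optimism}
On $\cE$, $L_t(\bw_t,\bp_t)\ge(1-\varepsilon)V$ for all $K<t\le T$.
\end{lemma}

\begin{proof}
For every request and every $\bp\ge0$,
\begin{equation}\label{eq:identity}
(r-\ip{\bp}{\ba})_+=\int_0^1 r\,\chi_{\bp/s}\,ds.
\end{equation}
Both sides vanish if $r=0$. Otherwise the integrand equals $r$ for $s>\ip{\bp}{\ba}/r$ and is zero elsewhere. Integrating the reward coordinate of \eqref{eq:good} over the prices $\bp/s$ therefore gives
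\begin{equation}\label{eq:ucb}
\hE_{\theta,N_\theta(t)}\big[(r-\ip{\bp}{\ba})_+\big]+\beta_\theta(t)\ge\E_\theta\big[(r-\ip{\bp}{\ba})_+\big].
\end{equation}
Let $(\bw,\{x_\theta\})$ be feasible in \eqref{eq:oracle}. Using \eqref{eq:ucb} with $0\le(1-\varepsilon)x_\theta\le1$, and then feasibility,
\[
L_t(\bw,\bp)\ge(1-\varepsilon)\Big(\ip{\bp}{\bb}+\sum_\theta w_\theta\E_\theta\big[(r-\ip{\bp}{\ba})x_\theta\big]\Big)\ge(1-\varepsilon)\sum_\theta w_\theta\E_\theta[r\,x_\theta].
\]
Minimize over $\bp\ge0$, apply \eqref{eq:saddle}, and take the supremum over feasible $(\bw,\{x_\theta\})$.
\end{proof}

\subsection{Step 2: Reward and Consumption in One Round}

Define the true and empirical reward and consumption of a price $\bq$ under the mixture $\bw_t$ by
\[
\big(U_t(\bq),H_t(\bq)\big):=\sum_\theta w_{t,\theta}\,\E_\theta[\bz\chi_\bq],\qquad
\big(\widehat U_t(\bq),\widehat H_t(\bq)\big):=\sum_\theta w_{t,\theta}\,\hE_{\theta,N_\theta(t)}[\bz\chi_\bq].
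\]
On $\cE$, they differ in each coordinate by at most $\bar\beta_t:=\sum_\theta w_{t,\theta}\beta_\theta(t)$.

\begin{lemma}[Per-Round Guarantee]\label{lem:round}
On $\cE$, for all $K<t\le T$,
\[
U_t(\bp_t)\ge(1-\varepsilon)V-2\bar\beta_t,\qquad H_t(\bp_t)\le\bb+\bar\beta_t\mathbf 1.
\]
\end{lemma}

\begin{proof}
Put $v=L_t(\bw_t,\bp_t)-\bar\beta_t$. For every $\bq\ge0$,
\begin{equation}\label{eq:sandwich}
\ip{\bp_t}{\bbS-\widehat H_t(\bq)}\;\le\;v-\widehat U_t(\bq)\;\le\;\ip{\bq}{\bbS-\widehat H_t(\bq)}.
\end{equation}
The left inequality follows by averaging $(r-\ip{\bp_t}{\ba})\chi_\bq\le(r-\ip{\bp_t}{\ba})_+$. The right one is $L_t(\bw_t,\bp_t)\le L_t(\bw_t,\bq)$, written out using $(r-\ip{\bq}{\ba})_+=(r-\ip{\bq}{\ba})\chi_\bq$.

\emph{Reward.} Take $\bq=s\bp_t$ with $0<s<1$. The right end of \eqref{eq:sandwich} is $s$ times the left end, so $v-\widehat U_t(\bq)\le s\,(v-\widehat U_t(\bq))$. This forces $\widehat U_t(\bq)\ge v$. By Lemma~\ref{lem:optimism},
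\[
U_t(s\bp_t)\ge v-\bar\beta_t\ge(1-\varepsilon)V-2\bar\beta_t.
\]

\emph{Consumption.} Take $\bq=\bp_t+\eta\mathbf e_i$, where $\eta>0$ and $\mathbf e_i$ is the $i$th unit vector. Comparing the two ends of \eqref{eq:sandwich} gives $\widehat H_{t,i}(\bq)\le b_i^{\mathrm{safe}}$. Hence $H_{t,i}(\bp_t+\eta\mathbf e_i)\le b_i+\bar\beta_t$.

By Assumption~\ref{as:cont} and bounded convergence, $U_t$ and $H_t$ are continuous at every price. Let $s\uparrow1$ and $\eta\downarrow0$.
\end{proof}

\subsection{Step 3: Summing over Rounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t>K$ let $\tilde x_t=\chi_{\bp_t}(\bz_t)$. Let $\tau$ be the first period in which $\tilde x_t=1$ but the request does not fit, with $\tau=T$ if there is none. Then $x_t=\tilde x_t$ for $K<t<\tau$. Define
\[
S:=\sum_{t=K+1}^T\bar\beta_t,\qquad
\bM:=\sum_{t=K+1}^T\mathbf 1\{t\le\tau\}\Big(\bz_t\tilde x_t-\big(U_t(\bp_t),H_t(\bp_t)\big)\Big).
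\]

The event $\{t\le\tau\}$ is determined before period $t$, so the summands of $\bM$ are martingale differences. They are orthogonal, and each coordinate has variance at most $1/4$. In the Euclidean norm, this gives $\E\|\bM\|\le\sqrt{(d+1)T/4}\le\sqrt{dT}$.

Next, $\bar\beta_t$ is the conditional mean of $\beta_{\theta_t}(t)$ given the past. If $\theta$ is selected $n_\theta$ times after period $K$, then $\sum_\theta n_\theta\le T$, and Cauchy--Schwarz gives
\[
\E S=\alpha c_g\sqrt\Lambda\;\E\sum_\theta\sum_{n=1}^{n_\theta}\frac1{\sqrt n}
\le2\alpha c_g\sqrt\Lambda\;\E\sum_\theta\sqrt{n_\theta}\le2\alpha c_g\sqrt{KT\Lambda}.
\]

Now fix an outcome in $\cE$. If $\tau<T$, some resource $i$ blocks request $\tau$, and Lemma~\ref{lem:round} yields
\[
Tb_i<\sum_{t=K+1}^{\tau}a_{t,i}\tilde x_t\le\tau b_i+S+\|\bM\|.
\]
Thus $T-\tau\le(S+\|\bM\|)/b_{\min}$, which also holds when $\tau=T$. The same lemma yields
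\[
R_T\ge\sum_{t=K+1}^{\tau}r_t\tilde x_t-1\ge(\tau-K)(1-\varepsilon)V-2S-\|\bM\|-1.
\]
Since $0\le V\le1$, these two bounds imply
\[
TV-R_T\le K+1+\varepsilon T+\Big(2+\frac1{b_{\min}}\Big)\big(S+\|\bM\|\big).
\]
After adding $T\mathbf 1_{\cE^c}$ to the right side, this holds for every outcome. Take expectations, use \eqref{eq:bad}, and restore the original units:
\[
\frac{\mathrm{Reg}^{\mathrm{mix}}(T)}{R_{\max}}\le K+1+\sqrt{T\log T}+\Big(2+\frac{A_{\max}}{b_{\min}}\Big)\Big(2\alpha c_g\sqrt{KT\Lambda}+\sqrt{dT}\Big)+\frac{C_0}{T}.
\]
Because $T>K\ge1$, we have $\Lambda\le(5+(\log_2\kappa)_+)\,d\log T$, $\sqrt{dT}\le2\sqrt{KTd\log T}$ and $1\le\sqrt{T\log T}$. The theorem follows with
\[
C_1=2R_{\max}\Big(2+\frac{A_{\max}}{b_{\min}}\Big)\Big(1+c_g\sqrt{5+(\log_2\kappa)_+}\Big),\qquad C_2=(2+C_0)R_{\max}.\qedhere
\]
\end{proof}

\section{Implementation Notes}\label{app:variants}

\begin{remark}[Price Box and Weak Threshold]\label{rem:box}
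\normalfont
Appendix~B of \citet{shen2026} restates the algorithm with prices in $[0,P_{\max}]^d$ and the test $r_t\ge\ip{\bp_t}{\ba_t}$. Theorem~\ref{thm:main} covers this version too. The two tests agree almost surely by Assumption~\ref{as:cont}. Comparison with $\bp=0$ shows that every minimizer of $L_t(\bw,\cdot)$ over $\bp\ge0$ has $\ip{\bp}{\bbS}\le R_{\max}$. For $T\ge9$ we have $\varepsilon<1/2$, so these minimizers lie in the box and the restriction changes nothing. For $K<T\le8$, the trivial bound $8R_{\max}$ is absorbed by enlarging $C_2$.
\end{remark}

\begin{remark}[Other Radius Constants]\label{rem:constants}
\normalfont
\citet{shen2026} choose $c_g,c_0$ so that the radii bound the surplus errors on the box with probability at least $1-\delta$. Suppose a pair with $c_g<\sqrt2$ has this property, and let $T\ge9$. That event supplies \eqref{eq:ucb} on the box, which suffices for Lemma~\ref{lem:optimism} by Remark~\ref{rem:box}. Intersect it with the event \eqref{eq:good} for the larger radii $(\sqrt2/c_g)\beta_\theta(t)$. Lemma~\ref{lem:round} then holds with its error terms multiplied by $\sqrt2/c_g$, and Step~3 gives the theorem with $\sqrt2$ in place of $c_g$ and $C_0+1$ in place of $C_0$.
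\end{remark}

\end{document}
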